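# THE PRICE OF LEARNING THE INNER STEPSIZE IN MAML

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Agnostic Meta-Learning (MAML) has two stepsizes. The outer one affects only the speed of training, while the inner one defines the objective. A recent tuning-free analysis sends the inner stepsize to zero, which switches adaptation off. Practitioners instead learn it together with the initialization. We determine the oracle complexity of doing so. For nonconvex tasks and $K$ inner steps, reaching stationarity $\epsilon$ in the initialization and $\delta\ge\epsilon$ in the stepsize takes $\Theta(\epsilon^{-3}\delta^{-3K})$ oracle calls. For one inner step and $\delta=\epsilon$, learning this single extra number raises the cost from $\mathcal O(\epsilon^{-3})$ to $\Theta(\epsilon^{-6})$. The upper bound is attained by an algorithm that uses no problem constants and no bound on the stepsize, and that can be run without Hessians. For one inner step, a variant also competes with every inner stepsize in hindsight. The lower bound holds for all randomized algorithms, even with derivatives of every order and unlimited task replay. For the per-coordinate stepsizes of Meta-SGD, the complexity at $\delta=\epsilon$ is $\epsilon^{-3(K+1)+o(1)}$.

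## 1 INTRODUCTION

### 1.1 BACKGROUND

MAML (Finn et al., 2017) trains an initialization from which a few gradient steps fit a new task. Its performance depends strongly on the size $\alpha$ of these inner steps. There are two established ways to choose $\alpha$.

(i) **Prescribing it.** Fallah et al. (2020) and Ji et al. (2022) take $\alpha$ below a threshold set by the smoothness constant. *Problem-Parameter-Agnostic MAML* (Anonymous), the starting point of this work, removes the dependence on such constants. Its algorithm, TFMAML, uses normalized momentum and $\alpha\propto T^{-1/4}$, and has a stated rate of $\mathcal O(T^{-1/4})$ after $T$ iterations. As $T$ grows, however, its objective tends to the multi-task loss without adaptation.

(ii) **Learning it.** Meta-SGD (Li et al., 2017), MAML++ (Antoniou et al., 2019) and Meta-Curvature (Park & Oliva, 2019) train the inner stepsizes along with the initialization. The joint objective has neither a global smoothness constant nor a uniform variance bound, so standard analyses do not apply.

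A tuning-free method should deliver both a stationary initialization and an inner stepsize that needs no further adjustment. We ask what this costs.

### 1.2 MAIN CONTRIBUTIONS

1. **A tuning-free algorithm.** Learned-Stepsize MAML (LSMAML) attains $\mathcal O(\epsilon^{-3}\delta^{-3K})$ for scalar, per-layer, per-coordinate and matrix stepsizes (Theorem 1). For one step and a scalar stepsize, a variant also gives a global guarantee over all $\alpha\ge0$ (Theorem 2).

2. **A matching lower bound.** For a scalar stepsize and every $K$, no algorithm improves this rate (Theorem 3). For $K=1$, this remains true in the classical setting where each task uses the same loss in both loops (Theorem 4).

3. **The exponent of Meta-SGD.** With per-coordinate stepsizes and $\delta=\epsilon$, the exponent $3(K+1)$ is again optimal (Theorem 5).

To our knowledge, these are the first matching complexity bounds for MAML with learned inner stepsizes.

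## 2 PROBLEM SETUP

### 2.1 MAML WITH LEARNED INNER STEPSIZES

An *episode* $\xi$ consists of a support loss $s_\xi$ and a query loss $q_\xi$ on $\mathbb R^d$. The stepsize parameter $a$ ranges over a closed convex set $\mathcal A\ni0$ in a Euclidean space. It defines matrices $\Lambda_k(a)$ that are linear in $a$ and satisfy $\|\Lambda_k(a)\|\le\|a\|$. The inner loop and the objective are

$$\phi_0=\theta,\qquad \phi_{k+1}=\phi_k-\Lambda_k(a)\nabla s_\xi(\phi_k),\qquad F_\xi(\theta,a)=q_\xi(\phi_K),\qquad F=\mathbb E F_\xi .$$

A *scalar* stepsize means $a=\alpha\in[0,\infty)$ and $\Lambda_k=\alpha I$. *Meta-SGD* means $a\in[0,\infty)^d$ and $\Lambda_k=\operatorname{diag}(a)$. If $s_\xi$ and $q_\xi$ are mini-batch losses, $F$ is the few-shot objective trained in practice. If $s_\xi=q_\xi=f_i$, the stepsize is scalar and $K=1$, it is the classical objective $\mathbb E_i f_i(\theta-\alpha\nabla f_i(\theta))$.

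We measure stationarity in $a$ by the standard criticality measure for convex constraints (Conn et al., 2000), which we call the *tuning residual*:

$$\tau(\theta,a)=\max\{\langle\nabla_aF(\theta,a),a-a'\rangle:\ a'\in\mathcal A,\ \|a'-a\|\le1\}.$$

For a scalar stepsize, $\tau\ge-\partial_\alpha F$ always, and $\tau=|\partial_\alpha F|$ when $\alpha\ge1$. An **$(\epsilon,\delta)$-solution** is a pair with $\|\nabla_\theta F\|\le\epsilon$ and $\tau\le\delta$.

### 2.2 BASIC ASSUMPTIONS

**Assumption 1** (Initial Gap). *$q_\xi\ge0$ and $\mathbb E q_\xi(0)\le\Delta$.*

**Assumption 2** (Smoothness). *Every $s_\xi$ and $q_\xi$ is $G$-Lipschitz, with an $l$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.*

Assumption 2 is the smoothness assumption of TFMAML, imposed on each episode.

An algorithm has access to an i.i.d. sequence of episodes. One *oracle call* names an episode, new or old, and a point. It returns the values and all existing derivatives of both losses at that point. Let $T^*(\epsilon,\delta)$ be the least number of calls with which some algorithm finds an $(\epsilon,\delta)$-solution with probability at least $2/3$, for every instance in every dimension.

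The positive constants $\Delta,G,l,\rho$ and the integer $K\ge1$ are fixed. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on them.

## 3 PROPOSED ALGORITHMS

### 3.1 MAIN CHALLENGES

- **The geometry changes during training.** Put $\nu=1+\|a\|$. Meta-gradients can have size $\nu^K$, and the curvature in $\theta$ can have size $\nu^{2K}$.
- **No safe range for $a$ is known.** A fixed cap can leave a constant tuning residual. Without a cap, the growth of $a$ must be controlled in some other way.

### 3.2 ALGORITHM DEVELOPMENT OF LSMAML

We address the first difficulty by tracking the rescaled gradient

$$\mathcal G_\xi(\theta,a)=\big(\nu^{-K}\nabla_\theta F_\xi,\ \nu^{1-K}\nabla_aF_\xi\big).$$

We address the second by descending on the penalized objective

$$\Psi(\theta,a)=F(\theta,a)+\lambda\sqrt{1+\|a\|^2}.$$

The update combines normalization (Cutkosky & Mehta, 2020) with the recursive momentum of Cutkosky & Orabona (2019).

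---

**Algorithm 1: LSMAML**

**Input:** horizon $T\ge3$ and $\lambda\in[0,1]$, by default $\lambda=T^{-1/(3K+3)}$.

Set $\beta=T^{-2/3}$, $z_0=(\theta_0,a_0)=0$ and $m_0=\mathcal G_{\xi_0}(z_0)$. For $t=0,\dots,T-1$:

1. Write $m_t=(m_t^\theta,m_t^a)$ and $\nu_t=1+\|a_t\|$.
2. Set $\theta_{t+1}=\theta_t-\beta\nu_t^{-K}m_t^\theta/\|m_t^\theta\|$, with $0/0=0$.
3. Let $a_t^*$ minimize $\big\langle m_t^a+\lambda\nu_t^{1-K}a_t/\sqrt{1+\|a_t\|^2},\,a'\big\rangle$ over $a'\in\mathcal A$ with $\|a'-a_t\|\le1$. Set $a_{t+1}=a_t+\beta\nu_t^{1-K}(a_t^*-a_t)$.
4. Draw a fresh episode $\xi$ and set $m_{t+1}=\mathcal G_\xi(z_{t+1})+(1-\beta)(m_t-\mathcal G_\xi(z_t))$.

**Output:** $(\hat\theta,\hat a)$ chosen uniformly from $z_0,\dots,z_{T-1}$.

---

**Hessian-free variant.** In backpropagation, replace each product $\nabla^2s(\phi)p$ by $\|p\|\big(\nabla s(\phi+\beta p/\|p\|)-\nabla s(\phi)\big)/\beta$. Fallah et al. (2020) use finite differences in the same way.

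**Search variant** ($K=1$, scalar stepsize, $\lambda=T^{-1/6}$). Independently with probability $T^{-5/6}$, replace an iteration by the following search step.

1. Form the empirical version $\widehat\Psi$ of $\Psi$ from $\lceil T^{1/2}\rceil$ fresh episodes.
2. Keep $\theta_t$, and move $\alpha_t$ to a minimizer of $\widehat\Psi(\theta_t,\alpha)+\frac\lambda3|\alpha-\alpha_t|$ over $\mathcal S_t=\{\alpha_t\}\cup(\lambda\mathbb Z\cap[0,1/\lambda])$.
3. Reset the momentum to the average of $\mathcal G_\xi$ at the new point over $\lceil1/\beta\rceil$ fresh episodes.

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORKS

### 4.1 TWO PROPERTIES OF THE JOINT OBJECTIVE

**Lemma 1** (Small Stepsizes Are Not Tuned). *For the classical one-step objective,*
$$\tau(\theta,\alpha)\ge(1-\alpha l)\,\mathbb E_i\|\nabla f_i(\theta)\|^2 .$$

**Remark 1.** Unless the tasks nearly share a stationary point, every $\alpha\le1/(2l)$ leaves a constant tuning residual. This covers the range $\alpha\le1/(6l)$ of Fallah et al. (2020) and, for large $T$, the schedule of TFMAML.

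**Lemma 2** (Rescaled Smoothness). *Let $z=(\theta,a)$, $z'=(\theta',a')$ and $\beta\le1$. If $\|\theta'-\theta\|\le\beta\nu^{-K}$ and $\|a'-a\|\le\beta\nu^{1-K}$, then*
$$\|\mathcal G_\xi(z)\|\le C,\qquad\|\mathcal G_\xi(z')-\mathcal G_\xi(z)\|\le C\beta,\qquad F_\xi(z')\le F_\xi(z)+\langle\nabla F_\xi(z),z'-z\rangle+C\beta^2 .$$
*The Hessian-free version of $\mathcal G_\xi$ is within $C\beta$ of $\mathcal G_\xi$.*

### 4.2 THEORETICAL RESULTS

Assumptions 1 and 2 are in force throughout.

**Theorem 1** (Tuning-Free Upper Bound). *LSMAML and its Hessian-free variant use $\mathcal O(T)$ calls and satisfy*
$$\mathbb E\left[\frac{\|\nabla_\theta F(\hat\theta,\hat a)\|}{(1+\|\hat a\|)^K}+\frac{(\tau(\hat\theta,\hat a)-\lambda)_+}{(1+\|\hat a\|)^{K-1}}\right]\le\frac C{T^{1/3}},\qquad \lambda\,\mathbb E\|\hat a\|\le C. \tag{1}$$
*For $\lambda>0$, with probability at least $2/3$,*
$$\|\nabla_\theta F(\hat\theta,\hat a)\|\le C\lambda^{-K}T^{-1/3},\qquad\tau(\hat\theta,\hat a)\le\lambda+C\lambda^{1-K}T^{-1/3}. \tag{2}$$
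*The default $\lambda$ makes both bounds $\mathcal O(T^{-1/(3K+3)})$. Taking $\lambda=\delta/2$ gives $T^*(\epsilon,\delta)\le C\epsilon^{-3}\delta^{-3K}$ for $\epsilon,\delta\le1$.*

**Theorem 2** (Competing with Every Stepsize). *The search variant uses $\mathcal O(T)$ calls in expectation. With probability at least $2/3$, its output is a $(CT^{-1/6},CT^{-1/6})$-solution and*
$$F(\hat\theta,\hat\alpha)\le F(\hat\theta,\alpha)+C(1+\alpha)T^{-1/6}\qquad\text{for all }\alpha\ge0 .$$

**Theorem 3** (Optimal Complexity). *For a scalar stepsize, every $K\ge1$ and all $0<\epsilon\le\delta\le c$,*
$$T^*(\epsilon,\delta)=\Theta\big(\epsilon^{-3}\delta^{-3K}\big).$$

**Theorem 4** (Classical MAML). *For $K=1$, the lower bound in Theorem 3 holds even for instances with finitely many tasks and $s_\xi=q_\xi$.*

**Theorem 5** (Meta-SGD). *For Meta-SGD and every $K\ge1$, $T^*(\epsilon,\epsilon)=\epsilon^{-3(K+1)+o(1)}$ as $\epsilon\to0$.*

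### 4.3 COMPARISONS WITH PRIOR WORK

**Remark 2** (The price of tuning). For a prescribed constant $\alpha$, variance reduction finds an $\epsilon$-stationary initialization with $\mathcal O(\epsilon^{-3})$ calls (Fang et al., 2018). One might expect a single extra variable to add little to this cost. Theorem 3 shows that it multiplies the cost by $\delta^{-3K}$. Equivalently, the optimal trade-off for $\epsilon\le\delta$ is
$$\epsilon\,\delta^K\asymp T^{-1/3}.$$
The input $\lambda$ selects a point on this curve and requires no knowledge of the problem. For $K=1$, the choice $\lambda=T^{-1/12}$ gives the gradient rate $T^{-1/4}$ stated for TFMAML, and in addition a vanishing tuning residual.

**Remark 3** (Where the price comes from). With $\lambda=0$, inequality (1) gives the rate $T^{-1/3}$ up to powers of the selected stepsize. The price is therefore paid only when that stepsize is large. The lower bounds show that the tasks can force every solution to have a stepsize of order at least $1/\delta$, and that no algorithm can then avoid the resulting amplification.

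## 5 CONCLUSIONS

Both stepsizes of MAML can be set without problem constants and without switching adaptation off. The optimal cost of joint $\epsilon$-stationarity is $\Theta(\epsilon^{-3(K+1)})$ for a scalar inner stepsize, and Meta-SGD has the same exponent. We have not optimized the dependence on $\Delta,G,l,\rho$. We also leave open the regime $\delta\ll\epsilon$, the restriction $s_\xi=q_\xi$ for $K\ge2$, and upper bounds when mini-batch derivatives have only bounded variance.

## A RELATED WORKS

**Prescribed stepsizes.** Beyond the works in Section 1, MAML has been analyzed through Moreau envelopes (Mishchenko et al., 2023) and conditional stochastic optimization (Hu et al., 2020; He & Kasiviswanathan, 2023). Mishchenko et al. stress that $\alpha$ is part of the objective and usually should not be decreased. Parameter-free methods such as that of Zhao et al. (2026) tune an optimizer for a given objective, which corresponds to our outer stepsize.

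**Learned stepsizes.** Khodak et al. (2019) learn stepsizes through regret bounds for convex tasks. Wang et al. (2021) study stepsize learning on quadratic problems. Neither addresses the oracle complexity of the nonconvex joint objective.

**Lower bounds.** We use the hidden chains of Carmon et al. (2020) and the noisy, smoothly gated chains of Arjevani et al. (2023). Amplifying a hard function through an inner problem also occurs in bilevel lower bounds (Chen & Zhang, 2025). The existing chains do not suffice here for two reasons. Their sample gradients grow as the target accuracy shrinks, which violates Assumption 2. They also extend beyond the region that an inner step with bounded gradient can amplify. We therefore mask hidden directions with dense bounded noise, and arrange the chain as a counter that reuses its coordinates.

## B THEORETICAL ANALYSIS

### B.1 INTERMEDIATE RESULTS

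*Proof of Lemma 1.* We have $\tau\ge-\partial_\alpha F=\mathbb E_i\langle\nabla f_i(\theta),\nabla f_i(\theta-\alpha\nabla f_i(\theta))\rangle$. The two gradients differ by at most $\alpha l\|\nabla f_i(\theta)\|$. $\square$

*Proof of Lemma 2.* Put $p_K=\nabla q(\phi_K)$ and $p_k=(I-\nabla^2s(\phi_k)\Lambda_k(a)^\top)p_{k+1}$. Then $\|p_k\|\le C\nu^{K-k}$ and
$$\nabla_\theta F_\xi=p_0,\qquad\langle\nabla_aF_\xi,b\rangle=-\sum_{k<K}\langle p_{k+1},\Lambda_k(b)\nabla s(\phi_k)\rangle. \tag{3}$$
This bounds $\mathcal G_\xi$. Primes denote quantities at $z'$. We have
$$\|\phi'_{k+1}-\phi_{k+1}\|\le C\nu\|\phi'_k-\phi_k\|+G\|a'-a\|,$$
$$\|p_k'-p_k\|\le C\nu\|p'_{k+1}-p_{k+1}\|+C\big(\nu\|\phi'_k-\phi_k\|+\|a'-a\|\big)\|p_{k+1}\|.$$
Forward induction gives $\|\phi'_k-\phi_k\|\le C\beta\nu^{k-K}$. Backward induction then gives $\|p'_k-p_k\|\le C\beta\nu^{K-k}$.

By (3), the two partial gradients change by at most $C\beta\nu^K$ and $C\beta\nu^{K-1}$. Since $|\nu'/\nu-1|\le\beta$, the second inequality follows. Integrating along the segment gives the third. Finally, the finite difference at step $k$ has error at most $\rho\beta\nu/2$ times the norm of the vector being backpropagated. The same backward induction gives the last claim. $\square$

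### B.2 CONVERGENCE OF LSMAML

*Proof of Theorem 1.* Let $e_t=m_t-\mathbb E_\xi\mathcal G_\xi(z_t)$. Then $e_{t+1}-(1-\beta)e_t$ is the conditionally centered version of $\mathcal G_\xi(z_{t+1})-(1-\beta)\mathcal G_\xi(z_t)$. By Lemma 2, this vector has norm at most $C\beta$. Hence
$$\mathbb E\|e_t\|^2\le C(1-\beta)^{2t}+C\beta,\qquad \beta\sum_{t<T}\mathbb E\|e_t\|\le C+C\beta^{3/2}T\le C. \tag{4}$$
For the Hessian-free variant, apply this argument to the approximate $\mathcal G_\xi$ and add its bias $C\beta$. Then (4) still holds.

Let $R_t$ be the bracket in (1), evaluated at $z_t$. Steps 2 and 3 minimize linear functions over sets of radius one, so each loses at most $2\|e_t\|$ by using $m_t$. The penalty changes the tuning residual by at most $\lambda$. Lemma 2 therefore gives
$$\Psi(z_{t+1})\le\Psi(z_t)-\beta R_t+4\beta\|e_t\|+C\beta^2. \tag{5}$$
We have $\Psi\ge\lambda\|a\|\ge0$ and $\Psi(z_0)\le\Delta+1$. Summing (5) gives $\mathbb E\Psi(z_t)\le C$ for all $t$, and $\beta\sum_t\mathbb ER_t\le C$. Since $\beta T=T^{1/3}$, this proves (1). Markov's inequality gives (2). $\square$

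*Proof of Theorem 2.* There are $T^{1/6}$ search steps in expectation, each costing $\mathcal O(T^{5/6})$ calls. A reset has mean squared error at most $C\beta$, so (4) is preserved. Define
$$\Gamma_t=\max_{\alpha\in\mathcal S_t}\Big[\Psi(\theta_t,\alpha_t)-\Psi(\theta_t,\alpha)-\tfrac{2\lambda}3|\alpha-\alpha_t|\Big]\ge0 .$$

Each $F_\xi$ is $G^2$-Lipschitz in $\alpha$. By Hoeffding's inequality, all differences $\widehat\Psi(\theta_t,\alpha)-\widehat\Psi(\theta_t,\alpha_t)$ with $\alpha\in\mathcal S_t$ are accurate to within $\frac\lambda3|\alpha-\alpha_t|$, except with probability $CT^{1/3}e^{-cT^{1/6}}\le C/T$. When they are, the search lowers $\Psi$ by at least $\Gamma_t$. In every case $\alpha_t\le2T^{1/3}$, so $\Gamma_t$ and the change in $\Psi$ are $\mathcal O(T^{1/3})$.

Adding the search steps to the sum of (5) gives
$$\mathbb E\Psi(z_t)\le C,\qquad \beta\sum_t\mathbb ER_t+T^{-5/6}\sum_t\mathbb E\Gamma_t\le C .$$
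So with probability at least $2/3$, the output satisfies $\Psi\le C$, $R\le CT^{-1/3}$ and $\Gamma\le C\lambda$. This implies (2).

For a grid point $\alpha$, the definition of $\Gamma$ gives
$$F(\hat\theta,\hat\alpha)+\lambda\hat\alpha\le F(\hat\theta,\alpha)+\lambda(1+\alpha)+\tfrac{2\lambda}3(\alpha+\hat\alpha)+C\lambda,$$
which is the claim. Lipschitz continuity extends it to all $\alpha\le1/\lambda$. For $\alpha>1/\lambda$, use $F(\hat\theta,\hat\alpha)\le C\le C\lambda\alpha$. $\square$

### B.3 A HARD MULTI-TASK PROBLEM

All three lower bounds rest on the following proposition. In this subsection, constants depend only on $L$.

**Proposition 1.** *Fix integers $L\ge2$ and $M\ge1$, and let $0<\zeta\le1/16$. There is a Euclidean space of points $X=(U,V)$, where $V=(X_2,\dots,X_L)$ has dimension $D\in[512,\,CM\log(M/\zeta)]$, and a smooth convex function $Q=Q_U(U)+Q_V(V)$ with minimum $Q(0)=0$. For each value of a hidden parameter $v$, there are a finitely supported random smooth function $h$ and a set of "finished" points, such that $H=Q+\mathbb Eh$ has these properties.*

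*(a) $\nabla Q$, $h$ and the first three derivatives of $h$ are bounded by $C$. Also, $\nabla Q_V$, $\nabla^2Q$, $\nabla^3Q$ and $\nabla_VH$ are bounded by $C\zeta$.*

*(b) For some $R\le CM$ and each $k\ge2$: if $\|X_k\|\ge R$, then $\langle\nabla_{X_k}H,X_k\rangle\ge\zeta\|X_k\|/2$.*

*(c) If $\|\nabla_UH\|\le c\zeta$ and $\|\nabla_VH\|\le c\zeta M^{1-L}$, then $X$ is finished.*

*(d) For every algorithm making at most $c(M^{L-1}/\zeta)^3$ oracle calls to i.i.d. copies of $h$, there is a $v$ for which its output is finished with probability at most $1/4$.*

*Proof.* **Selectors.** Fix smooth nondecreasing functions $\gamma,\sigma:\mathbb R\to[0,1]$. Let $\gamma=0$ on $(-\infty,\frac14]$ and $\gamma=1$ on $[\frac12,\infty)$. Let $\sigma=0$ on $(-\infty,\frac18]$ and $\sigma'=1$ on $[\frac14,\frac12]$. For $t\in\mathbb R^m$, define gates $g_0=1$ and $g_j=\gamma(t_j)$, and selectors
$$\omega_j=g_j\big(1-\gamma(g_{j+1}+\dots+g_m)\big),\qquad0\le j<m .$$
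If all gates are $0$ or $1$ and $g_m=0$, then $\omega$ is the indicator of the last open gate. For a universal constant $C_\omega$ and all unit vectors $e$,
$$\sum_j\omega_j\le2,\qquad\sum_j|\nabla^r\omega_j[e,\dots,e]|\le C_\omega\quad(r=1,2,3). \tag{6}$$

To see this, let $j_0$ be the least index with $\sum_{i>j_0}g_i\le\frac12$. Selectors with $j<j_0$ vanish near $t$, and $\sum_{j\ge j_0}g_j\le\frac32$. Since $\gamma\ge0$, we have $\gamma'^2\le2\|\gamma''\|_\infty\gamma$. Cauchy–Schwarz then bounds $\sum_{j\ge j_0}|\nabla g_j[e]|$. For $r=2,3$, the corresponding sums are bounded because $\sum_j|e_j|^r\le1$. The chain and product rules give (6).

**Construction.** Set
$$\mu=1+3C_\omega,\quad C_0=\mu+6,\quad b_k=(C_0M)^{L-k},\quad\eta=\zeta/b_1,\quad n=\lceil512\log(4L\eta^{-4})\rceil .$$
Put $M_1=\lfloor1/\zeta\rfloor$, and $M_k=M$ for $k\ge2$. Level $k$ is a vector $X_k$ made of blocks $X_{k,1},\dots,X_{k,M_k}\in\mathbb R^n$, and $U=X_1$. Let $\pi(x)=x/\sqrt{1+\|x\|^2}$.

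A *node* of level $k$ is a string $p=(p_1,\dots,p_{k-1})$ with $0\le p_i<M_i$. It owns hidden vectors $v_{p,j}\in\{\pm n^{-1/2}\}^n$ for $1\le j\le M_k$. Let $t_{p,j}=\langle\pi(X_{k,j}),v_{p,j}\rangle$, let $\omega_{p,j}$ be the corresponding selectors, and let $o_p=\gamma(t_{p,M_k})$ be the node's last gate. Writing $pj$ for the string $p$ extended by $j$, define
$$\Phi_p=\sum_{j=0}^{M_k-1}\omega_{p,j}\Big[\Phi_{pj}+b_k\,o_{pj}\,(1+t_{p,j+1})\Big]+\mu b_k\sum_{j=1}^{M_k}\sigma(t_{p,j}), \tag{7}$$
with $\Phi_{pj}=0$ and $o_{pj}=1$ when $k=L$.

We call $1+t_{p,j+1}$ the *signal* of $v_{p,j+1}$. It is present only once child $j$ has started to open its last gate. By induction, each bracket in (7) lies in $[0,3b_k]$, and $0\le\Phi_p\le C_0M_kb_k$. A point is *finished* if $t_{\emptyset,M_1}\ge\frac14$, where $\emptyset$ is the root.

For every hidden vector of level $L$, independently draw $Y_{p,j}\in\{\pm n^{-1/2}\}^n$ with independent coordinates and mean $\eta v_{p,j}$. In its signal only, replace $t_{p,j}$ by $\langle\pi(X_{L,j}),Y_{p,j}\rangle/\eta$. Call the resulting functions $\Phi_p^Y$, and set $h=-\eta\Phi^Y_\emptyset$. Then $\mathbb Eh=-\eta\Phi_\emptyset$.

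Let $W$ be smooth and convex, zero on $(-\infty,0]$, with slope $1$ on $[1,\infty)$. With $\kappa=10^{-4}$ and $R_0=C_1M$ for a large constant $C_1$, set
$$Q=\eta\kappa\sum_{k,j}b_k\Big(\sqrt{1+\|X_{k,j}\|^2}-1\Big)+\zeta\sum_{k\ge2}W(\|X_k\|-R_0).$$

**Proof of (a) and (b).** The bounds on $Q$ follow from its block structure, $\zeta\sqrt{M_1}\le1$, and $b_k\sqrt M\le b_1$ for $k\ge2$.

Each map $X_k\mapsto(t_{p,j})_j$ has its first three derivatives bounded by a universal constant. Let $N_k$ be the largest norm of $\eta\Phi_p^Y$ and its first three derivatives over nodes of level $k$. By (6), $N_L\le C$ and $N_k\le C(N_{k+1}+\eta b_kM_k)$. As $\eta b_kM_k\le1$, we get $N_1\le C$.

Now view $\Phi_\emptyset$ as a function of the variables $\pi(X_{k,j})$. The same recursion without noise bounds its gradient in the variables of levels $k\ge2$ by $Cb_1$. This gives $\|\nabla_VH\|\le C\zeta$. Since $\|\nabla\pi(x)x\|\le1$, it also gives
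$$\langle\nabla_{X_k}H,X_k\rangle\ge\zeta\|X_k\|-C\zeta\sqrt M\qquad\text{when }\|X_k\|\ge R:=R_0+1 .$$
This proves (b) for large $C_1$.

**Proof of (c).** We first record an inequality for one block. Let $v$ be a unit vector, $t=\langle\pi(x),v\rangle\le\frac12$ and $\varphi\ge b>0$. Then
$$\|\varphi\nabla\pi(x)v-\kappa b\,\pi(x)\|\ge\kappa b/2. \tag{8}$$
Indeed, put $r=\|x\|$ and $\ell=\varphi/\sqrt{1+r^2}$. The vector in (8) equals $\ell(v-t\pi)-\kappa b\pi$.

- If $r\le10$, its inner product with $v$ is at least $b(101^{-3/2}-\kappa)\ge\kappa b$.
- If $r>10$ and $t\le0$, its component along $x$ is at most $-0.99\kappa b$.
- If $r>10$ and $0<t\le\frac12$, its part orthogonal to $x$ has norm at least $\ell/2$, and its component along $x$ is at most $\ell/101-0.99\kappa b$. Use the first fact when $\ell\ge\kappa b$ and the second otherwise.

For small $c$, the hypothesis of (c) implies
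$$\|\nabla_{X_k}H\|\le\eta\kappa b_k/3\qquad\text{for every }k. \tag{9}$$
Call a node *active* if the product of selectors along its path is $1$, while that product is $0$ for every other node of its level. The root is active.

Let $p$ be active at level $k$. Then $\nabla_{X_{k,j}}\Phi_\emptyset=\varphi_j\nabla\pi(X_{k,j})v_{p,j}$. Here $\varphi_j$ is $\partial\Phi_p/\partial t_{p,j}$, plus a nonnegative term from $o_p$ when $k\ge2$ and $j=M_k$.

If $k\ge2$, then $\sum_j|\varphi_j|\le CMb_k$, so
$$\langle\nabla_{X_k}H,X_k\rangle\ge\eta b_k\big(\kappa(\|X_k\|-1)-CM\big).$$
For large $C_1$, (9) forces $\|X_k\|<R_0$, and the $W$ term vanishes. Thus, at any level, each block gradient of $H$ is $-\eta$ times a vector of the form (8) with $b=b_k$. By (9),
$$\text{no }j\text{ has both }t_{p,j}\le\tfrac12\text{ and }\varphi_j\ge b_k. \tag{10}$$
If $t_{p,j}\in[\frac14,\frac12]$, then $\varphi_j\ge(\mu-3C_\omega)b_k=b_k$, contradicting (10). So all gates of an active node are $0$ or $1$ and are locally constant.

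Suppose that $p$ is active and $o_p=0$. Let $j<M_k$ index its last open gate. Then $t_{p,j+1}<\frac14$ and $\varphi_{j+1}\ge b_ko_{pj}$. If $k=L$, this contradicts (10). If $k<L$, the child $pj$ is active, so $o_{pj}\in\{0,1\}$, and (10) forces $o_{pj}=0$. Descending in this way reaches a contradiction at level $L$. Hence $o_\emptyset=1$, and $X$ is finished.

**Proof of (d).** Draw all hidden vectors independently and uniformly. Label $v_{p,j}$ by the string $pj$, padded with zeros to length $L$, and order the labels lexicographically. The last vector is $v_{\emptyset,M_1}$.

When (7) is expanded, every signal except the first is multiplied by the gate of the preceding vector. For $v_{p,j+1}$ at a level $k<L$, this gate is $o_{pj}$. At level $L$, it is the gate in the selector for the last nonzero digit of $pj$.

Let $n_0=\lfloor1/(256\eta^2)\rfloor$. Divide the calls into consecutive phases of $n_0$ calls, one for each of the $M_1M^{L-1}$ vectors of level $L$, taken in order. Treat the output as a final call. For small $c$, the budget in (d) fits within these phases. During a phase, call its vector and all later vectors *unrevealed*.

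Consider a simulated oracle that sets the gates and $\sigma$ terms of unrevealed vectors to zero. Its answers do not depend on later vectors. They depend on the phase's own vector only through at most $n_0$ independent copies of its $Y$. Replaying an episode does not change this. The simulated and true runs agree as long as every call has $t<\frac18$ for every unrevealed vector.

Fix a simulated call and an unrevealed vector. If the vector is independent of the call, Hoeffding's inequality bounds the probability of $t\ge\frac18$ by $e^{-n/128}$. For the phase's own vector, compare with the experiment in which its $n_0$ copies of $Y$ have unbiased signs. The likelihood ratio has second moment $(1+\eta^2)^{nn_0}\le e^{n/256}$. By Cauchy–Schwarz, the probability is at most $e^{-n/512}$.

There are at most $L\eta^{-4}$ pairs of a call and a vector. So with probability at least $3/4$, the runs agree and the output is unfinished. Averaging over $v$ proves (d). $\square$

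### B.4 LOWER BOUND FOR A SCALAR STEPSIZE

It suffices to construct instances for which $\Delta,G,l,\rho$ are bounded by some constant. Multiplying all losses by a small $c$ then meets any prescribed bounds. This replaces $F(\theta,a)$ by $cF(\theta,ca)$, and an $(\epsilon,\delta)$-solution of the new problem gives an $(\epsilon/c^2,\delta/c^2)$-solution of the old one.

In each reduction below, one oracle call is simulated by at most one call to $h$. We add a constant to the query losses to make them nonnegative.

*Proof of Theorem 3.* Theorem 1 gives the upper bound. For the lower bound, apply Proposition 1 with $L=K+1$ and $\zeta=C_2\epsilon$, where $C_2$ is large. Let $A=1/(8\delta)$, and take $M=\lfloor cA\rfloor\le A$ with $c$ so small that $R\sqrt K\le A$.

Fix a smooth, even, convex function $\Omega$ with $\Omega(r)=r^2/2$ on $[-1,1]$ and slope $2$ for large $r$. Let $P$ be smooth, convex and nonincreasing, with
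$$P'=-1/A\text{ on }(-\infty,KA],\qquad P=0\text{ on }[(K+1)A,\infty),\qquad |P''|,|P'''|\le C/A^2. \tag{11}$$
Then $P(0)\le K+1$. For $\theta=(u,x,w)$ and an independent uniform sign, define
$$s(\theta)=-\Omega(\|x\|)\mp w,\qquad q(\theta)=(Q+h)(u,x)+P(\pm w).$$
Let $x_0=x,\dots,x_K$ be the inner iterates, which are deterministic. Then
$$F=H(u,x_K)+\tfrac12\big[P(K\alpha+w)+P(K\alpha-w)\big].$$

Consider an $(\epsilon,\delta)$-solution. The Jacobian of each map $x_k\mapsto x_{k+1}$ is symmetric and at least $I$. So the $x$-component of every $p_k$, averaged over episodes, has norm at most $\epsilon$. In particular $\|\nabla_VH(u,x_K)\|\le\epsilon$. By (3), the first term of $F$ has $\alpha$-derivative at most $2K\epsilon$.

If $\alpha\le A$, one argument of $P$ is at most $KA$. Then $\partial_\alpha F\le2K\epsilon-K/(2A)\le-2\delta$, a contradiction. Thus $\alpha>A$.

By (b), $\|x_K\|\le R\sqrt K\le A$. The norms $\|x_k\|$ are nondecreasing, and $\|x_{K-1}\|\ge1$ would give $\|x_K\|\ge1+\alpha$. So $x_0,\dots,x_{K-1}$ lie in the unit ball, and $\nabla_xF=(1+\alpha)^K\nabla_VH$. Therefore $\|\nabla_VH\|\le\epsilon M^{-K}$ and $\|\nabla_UH\|\le\epsilon$. By (c), $(u,x_K)$ is finished.

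This point is computable from the output without knowing $v$. By (d), finding it takes $\Omega((M^K/\zeta)^3)=\Omega(\epsilon^{-3}\delta^{-3K})$ calls. $\square$

### B.5 LOWER BOUND FOR CLASSICAL MAML

A single function must now serve as both losses. We give each task a switch coordinate, which the inner step moves from "support" to "query". We must also exclude solutions at which the switch fails.

*Proof of Theorem 4.* Use Proposition 1 with $L=2$. We first fix a large constant $C_2$, then a small constant $\varsigma$, and finally a small constant $c_1$. Put
$$\epsilon_1=\epsilon/\varsigma,\qquad\zeta=C_2\epsilon_1,\qquad A=c_1/\delta,\qquad\bar A=A/\varsigma .$$
Since $\epsilon\le\delta$, the choice of $c_1$ makes $A\zeta$ and $\bar A\delta$ as small as needed. For small $\delta$, $A$ is large. Take $M=\lfloor cA\rfloor\le A$ with $R\le A$.

**Construction.** Fix smooth nondecreasing functions of $r=\|x\|$ as follows.

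- $S=r^2/2$ on $[0,2]$, and $S$ is constant on $[3,\infty)$.
- $B=0$ on $[0,1]$, $B'=1$ on $[2,5]$, and $B$ is constant on $[6,\infty)$.
- $Q_0=C_3\zeta W(r-3)$, where the constant $C_3$ satisfies $C_3\zeta/2\ge\sup\|\nabla_VH\|+\zeta$.

With equal probability, let $(s^\circ,q^\circ)$ be $(Q-S,\,Q+h)$ or $(Q_0,\,Q_0+B)$. These are functions of $(u,x)$, and $q^\circ-s^\circ$ is bounded.

Let $\chi$ increase smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Let $\iota$ be smooth and compactly supported, with $\iota(t)=t$ on $[-1,1]$. For $z\in\mathbb R^m$, let $Z(z)=\sqrt{R_z^2+\|z\|^2}-R_z$, where $R_z$ is a large constant multiple of $A$. The integer $m$ is chosen last. For $i$ uniform in $\{1,\dots,m\}$ and $y=(u,x,z)$, set
$$f^\circ(y)=Z(z)-\frac3A\iota(z_i)+(1-\chi(z_i))s^\circ(u,x)+\chi(z_i)q^\circ(u,x).$$

Finally, let $\bar P$ have minimum zero and derivative
$$\bar P'(w)=-1+(1-1/\bar A)\chi(w)+(1/2+1/\bar A)\chi(w-2\bar A+1).$$
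Its slope is $-1$ up to $1$, equals $-1/\bar A$ on $[2,2\bar A]$, and is $1/2$ from $2\bar A+1$ on. Also $\bar P(0)\le5$. With an independent uniform sign, the task loss is
$$f(y,w)=\varsigma f^\circ(y)+\bar P(\pm w).$$
After adding a constant, it satisfies both assumptions with bounded constants. If $F^\circ$ and $\bar F$ are the one-step objectives of $f^\circ$ and $\bar P(\pm\cdot)$, then
$$F(y,w,\bar\alpha)=\varsigma F^\circ(y,\varsigma\bar\alpha)+\bar F(w,\bar\alpha).$$
Fix an $(\epsilon,\delta)$-solution and write $\alpha=\varsigma\bar\alpha$. Then $\|\nabla_yF^\circ\|\le\epsilon_1$.

**Step 1: the stepsize is at most $9A$.** By symmetry assume $w\ge0$, and put $w'=w-\bar\alpha\bar P'(w)$. Then
$$2\partial_{\bar\alpha}\bar F=\bar P'(\bar\alpha-w)-\bar P'(w)\bar P'(w'). \tag{12}$$
Suppose $\bar\alpha>9\bar A$.

If $\bar\alpha-w\ge2\bar A+1$, the first term of (12) is $1/2$ and the product is at most $1/4$. The only case needing comment is $\bar P'(w)\le-1/4$, where $w'>2$ and hence $\bar P'(w')\ge-1/\bar A$.

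Otherwise $w,w'\ge2\bar A+1$. Then $2\partial_w\bar F=\frac12-\bar P'(\bar\alpha-w)$, so $\partial_w\bar F+\partial_{\bar\alpha}\bar F=\frac18$.

In both cases $\partial_{\bar\alpha}\bar F\ge\frac18-\epsilon$. The other part of $\partial_{\bar\alpha}F$ has magnitude at most $\varsigma^2\sup\|\nabla f^\circ\|^2\le1/32$. This contradicts $\tau\le\delta$. Hence $\alpha\le9A$.

**Step 2: almost all switches start in the support position.** Let $y'=y-\alpha\nabla f^\circ(y)$. Since $\|\nabla^2Z\|\le1/R_z$, the $z$-component of $(I-\alpha\nabla^2f^\circ(y))\nabla f^\circ(y')$ equals $\nabla Z(z)+\mathcal O(A/R_z)$ plus an $\mathcal O(A)$ multiple of the basis vector $e_i$. Averaging over $i$ gives
$$\nabla_zF^\circ=\nabla Z(z)+\mathcal O(A/R_z+A/\sqrt m).$$
Stationarity forces $\|z\|\le R_z$. So all but a fraction $R_z^2/m$ of the indices are *regular*, meaning $|z_i|<1$.

For a regular index,
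$$(u',x')=(u,x)-\alpha\nabla s^\circ(u,x),\qquad z'=\varrho z+(3\alpha/A)e_i$$
for some $\varrho\in[0,1]$ depending only on $z$ and $\alpha$. Let $\bar\chi$ be the average of $\chi(z_i')$ over regular indices. It equals $1$ when $\alpha\ge A$.

For each of the two task types, put $g'=[(1-\bar\chi)\nabla s^\circ+\bar\chi\,\mathbb E\nabla q^\circ](u',x')$. Irregular indices contribute $\mathcal O(AR_z^2/m)$ to the gradient. Thus, for large $m$,
$$\Big\|\sum_{\rm types}(I-\alpha\nabla^2s^\circ)g'\Big\|\le3\epsilon_1. \tag{13}$$
Only the first type depends on $u$, and $\alpha\|\nabla^2Q\|\le\frac12$. Hence $\|g'_u\|\le6\epsilon_1$.

**Step 3: the stepsize exceeds $A$.** We bound $\partial_\alpha F^\circ=-\mathbb E\langle\nabla f^\circ(y),\nabla f^\circ(y')\rangle$ from above, one group of coordinates at a time.

- The $u$ coordinates contribute at most $C\epsilon_1$.
- For the first type, $\nabla_xs^\circ=-\nabla S(x)+\mathcal O(\zeta)$ and $g'_x=-(1-\bar\chi)\nabla S(x')+\mathcal O(\zeta)$. Also $\langle x,x'\rangle\ge(1-C\alpha\zeta)\|x\|^2\ge0$. As $S$ is radial and nondecreasing, the $x$ coordinates contribute at most $C\zeta$.
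- For the second type, they contribute at most $C\zeta$, since $\|\nabla Q_0\|\le C_3\zeta$.
- For regular $i$, we have $\nabla_zf^\circ(y)=\nabla Z(z)-3e_i/A$ and $\nabla_zf^\circ(y')=\nabla Z(\varrho z)+\mathcal O(1/R_z)+\mathcal O(1)e_i$. Since $\langle\nabla Z(z),\nabla Z(\varrho z)\rangle\ge0$ and $|\partial_iZ(z)|\le1/R_z$, the $z$ coordinates contribute at most $C/A$.

For large $m$, it follows that $\partial_\alpha F^\circ\le C/A$, with $C$ independent of $\varsigma$ and $c_1$. We choose $\varsigma$ so that $\varsigma^2C/A\le1/(4\bar A)$.

Now suppose $\bar\alpha\le\bar A$. If $w\le2\bar A-1$, then $w'\le2\bar A$. The product in (12) is then positive, and the first term is at most $-1/\bar A$. If $w>2\bar A-1$, the first term is $-1$ and the product is at least $-1/2$. In both cases $\partial_{\bar\alpha}\bar F\le-1/(2\bar A)$. So $\partial_{\bar\alpha}F\le-1/(4\bar A)<-\delta$, a contradiction. Hence $\alpha>A$ and $\bar\chi=1$.

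**Step 4: the adapted point is finished.** Let $(u',x')$ now be the adapted point of the first type, and let $J=I+\alpha\nabla^2S(x)-\alpha\nabla^2Q_V(x)$. With $r=\|x\|$, the $x$-component of (13) reads
$$\|J\nabla_VH(u',x')+\psi(r)x/r\|\le3\epsilon_1<\zeta, \tag{14}$$
where $\psi(r)=(1-\alpha Q_0''(r))\,(Q_0'+B')(r-\alpha Q_0'(r))\ge0$. We exclude three ranges of $r$.

- If $r\ge3$, then $\|J\|\le1$ and $\psi\ge C_3\zeta/2$. The choice of $C_3$ contradicts (14).
- If $2\le r\le3$, then $\psi=1$ and $\|J\nabla_VH\|\le CA\zeta\le\frac12$. This contradicts (14).
- If $1\le r\le2$, then $\|x'\|\ge A\ge R$ and $\|Jx-x'\|\le1$. By (a) and (b), $\langle J\nabla_VH,x\rangle\ge\zeta A/2-C\zeta\ge2\zeta$. This also contradicts (14).

So $r<1$, where $\psi=0$ and $J\succeq AI$. We obtain $\|\nabla_VH\|\le3\epsilon_1/M$ and $\|\nabla_UH\|\le6\epsilon_1$ at $(u',x')$. By (c), this point is finished. It is computable from the output without knowing $v$, so (d) gives $\Omega((M/\zeta)^3)=\Omega(\epsilon^{-3}\delta^{-3})$ calls. $\square$

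### B.6 LOWER BOUND FOR META-SGD

Each coordinate now has its own stepsize, and the gap $\Delta$ can force only a few of them to be large. We use many short levels so that $V$ has small dimension.

*Proof of Theorem 5.* Theorem 1 gives the upper bound. Fix $\vartheta\in(0,1/4)$ and an integer $L>1+2K/\vartheta$. Constants may depend on $\vartheta$. Put
$$A=\epsilon^{-1+\vartheta},\qquad M=\big\lfloor\epsilon^{-K(1-2\vartheta)/(L-1)}\big\rfloor,\qquad\zeta=C_2\epsilon,$$
with $C_2$ large. For small $\epsilon$, we have $D,R\le\epsilon^{-\vartheta/2}$ and $(A/\sqrt D)^K\ge M^{L-1}$.

Take the function $\Omega$ from Section B.4 and $P$ as in (11). For $\theta=(u,x)$, use the following two types of episode with equal probability:
$$s=-D^{-1/2}\sum_{i=1}^D\Omega(x_i),\quad q=Q+h;\qquad\qquad s=\mp x_i,\quad q=P(\pm x_i).$$
In the second type, $i$ and the sign are uniform. Then $2F=F_1+F_2$, where
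$$F_1=H(u,V),\qquad F_2=\frac1{2D}\sum_i\big[P(Ka_i+x_i)+P(Ka_i-x_i)\big].$$
Here $V_i$ is the result of $K$ applications of $x_i\mapsto x_i+a_iD^{-1/2}\Omega'(x_i)$. It has the sign of $x_i$, satisfies $|V_i|\ge|x_i|$, and has derivative $J_i=\partial V_i/\partial x_i\ge1$. By (11),
$$x_i\,\partial_{x_i}F_2\ge0,\qquad|\partial_{x_i}F_2|\le\min\Big\{\frac1{AD},\frac{C|x_i|}{A^2D}\Big\}. \tag{15}$$

Consider an $(\epsilon,\epsilon)$-solution. By (3) and (15),
$$|\partial_{a_i}F_1|\le\frac{2K}{\sqrt D}|\partial_{x_i}F_1|\le\frac K8\Big(2\epsilon+\frac1{AD}\Big).$$
If $a_i\le A$, then $\partial_{a_i}F_2\le-K/(2AD)$. Since $\epsilon AD\to0$, this would give $\partial_{a_i}F<-\epsilon$. Hence $a_i>A$ for all $i\le D$.

Suppose some level $X_k$ of $V$ has norm at least $R$. Let $e$ have coordinates $V_i/J_i$ on that level and zero elsewhere. Then $\|e\|\le\|X_k\|$. By (b) and (15), $\langle2\nabla_xF,e\rangle\ge\zeta\|X_k\|/2$, which contradicts stationarity. So every level has norm below $R\le A/\sqrt D$.

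As in Section B.4, each coordinate therefore stays in $[-1,1]$ before the last inner step. This gives $J_i\ge(A/\sqrt D)^K\ge M^{L-1}$. Moreover, (15) gives $\|\nabla_xF_2\|\le CR/A^2\le\epsilon$. Hence $\|\nabla_VH\|\le3\epsilon M^{1-L}$ and $\|\nabla_UH\|\le2\epsilon$.

By (c), $(u,V)$ is finished. By (d), finding it takes at least $c\,\epsilon^{-3-3K(1-2\vartheta)}$ calls. Since $\vartheta$ is arbitrary, the theorem follows. $\square$

## REFERENCES

Anonymous. Problem-parameter-agnostic MAML. Manuscript.

A. Antoniou, H. Edwards, and A. Storkey. How to train your MAML. *ICLR*, 2019.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen and J. Zhang. On the condition number dependency in bilevel optimization. Preprint, 2025.

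A. Conn, N. Gould, and P. Toint. *Trust-Region Methods*. SIAM, 2000.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

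K. Ji, J. Yang, and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR*, 2022.

M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

Z. Li, F. Zhou, F. Chen, and H. Li. Meta-SGD: Learning to learn quickly for few-shot learning. arXiv:1707.09835, 2017.

K. Mishchenko, S. Hanzely, and P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.

E. Park and J. Oliva. Meta-curvature. *NeurIPS*, 2019.

X. Wang, S. Yuan, C. Wu, and R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. *ICML*, 2021.

Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.
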